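# Noise and Drift Do Not Add: The Sharp Regret of Online Stochastic Gradient Descent Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for online stochastic gradient descent under the Polyak-Łojasiewicz (PL) inequality are the sum of a noise term and a drift term. We ask whether the two sources of error really act separately, and show that they do not. For isotropic sub-Weibull gradient errors and small step-sizes, we determine the worst-case steady-state expected regret up to constants that depend only on the dimension $n$. Without drift, the regret is logarithmic in the condition number $\kappa$, whereas the usual noise term is linear in $\kappa$. With drift, a new term appears: the geometric mean of the usual noise and drift terms, with weights $(n-1)/(n+1)$ and $2/(n+1)$. For $n\ge2$, this term is produced by costs whose minimizer never moves. Under slow drift, the optimally tuned regret scales as $\kappa^{1/2}\log^{1/2}\kappa$ for $n=1$, as $\kappa^{3/4}\log^{1/4}\kappa$ for $n=2$, and as $\kappa$ for $n\ge 3$.

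## I. Introduction

Given time-varying costs $f_t:\mathbb R^n\to\mathbb R$, inexact online gradient descent (OGD) is the recursion
$$\mathbf x_{t+1}=\mathbf x_t-\eta\,(\nabla f_t(\mathbf x_t)+\mathbf e_t),\tag{1}$$
where $\mathbf e_t$ is a stochastic error. Its performance is measured by the instantaneous regret $r_t:=f_t(\mathbf x_t)-f_t^*$.

Kim, Madden, and Dall'Anese [1] bounded $r_t$, with $\eta=1/L$, for $L$-smooth costs that satisfy the PL inequality with constant $\mu$. Let $\kappa:=L/\mu$, let the costs change by at most $\psi$ per step, and let the errors have zero mean and covariance $\sigma^2\mathbf I$. For any $\eta\le1/L$, the same argument gives
$$\limsup_{t\to\infty}\mathbb E[r_t]\le \frac n2\,\kappa\eta\sigma^2+\frac{\psi}{\eta\mu}.\tag{2}$$

The form of (2) suggests that noise and drift can be budgeted one at a time. *If OGD has small worst-case regret under noise alone and under drift alone, must it have small regret under both?* The answer is negative in every dimension $n\ge2$. We prove that, for small $\eta$, the worst case of the left-hand side of (2) has order
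$$\eta\sigma^2\log\kappa\;+\;\big(\kappa\eta\sigma^2\big)^{\frac{n-1}{n+1}}\Big(\frac{\psi}{\eta\mu}\Big)^{\frac{2}{n+1}}\;+\;\frac{\psi}{\eta\mu}.\tag{3}$$

*Prior works.* The noise term of (2) goes back to the static analysis in [2]. For time-varying PL costs, the closest results are [1] and [3], and both are additive. Recent work on static PL costs treats Markovian and heavy-tailed noise [4], [5]. For strongly convex costs with moving minimizers, an additive bound is given in [6], and its drift term is tight [7]. Sup-norm variation of convex costs is studied in [8]. To our knowledge, neither an interaction term nor a dimension-dependent exponent has appeared in this literature.

With isotropic noise, (1) discretizes a Langevin diffusion. Gibbs measures and Langevin dynamics of static PL functions are studied in [9]–[11], and a logarithmic bound on the mean of a dissipative potential under its Gibbs measure appears in [12]. These works do not treat moving potentials. Our upper bound uses the interpolation argument of [13], [14] and a variant of the path method [15]. Our lower bound builds on two ideas from physics: entropic barriers in channels of varying width [16], and transport by periodic modulation [17]. The drift of stochastic gradient descent toward wide parts of a valley is analyzed in [18].

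*Contributions.*

*(i)* We prove an iteration-wise bound of order (3), without assuming a unique minimizer. It improves the order of (2) whenever $\kappa$ is large and the noise term of (2) dominates.

*(ii)* We prove a matching lower bound, with no logarithmic gap, for every drift level and every error process in our model.

*(iii)* We find the optimal constant step-size under slow drift. The tuning suggested by (2) is order-optimal if and only if $n\ge3$.

Section II gives the model. Sections III and IV contain the upper and lower bounds, and Section V concludes.

## II. Preliminaries

*Notation.* The symbols $c,C$ denote positive constants that depend only on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $x_\pm:=\max\{\pm x,0\}$.

### A. Modeling and definitions

Unbounded errors can move the iterates out of any ball, so we work on all of $\mathbb R^n$. The costs and $\mathbf x_0$ are deterministic.

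**Assumption 1.** Each $f_t$ has an $L$-Lipschitz gradient and a finite infimum $f_t^*$, and satisfies $2\mu(f_t-f_t^*)\le\|\nabla f_t\|^2$. Moreover, $\kappa=L/\mu\ge3$.

**Assumption 2** (Variability, as in [1]). For all $t$,
$$\sup_{\mathbf x}|f_t(\mathbf x)-f_{t-1}(\mathbf x)|+|f_t^*-f_{t-1}^*|\le\psi.$$

**Assumption 3** (Isotropic sub-Weibull errors). Let $\mathcal F_t$ be generated by $\mathbf e_0,\dots,\mathbf e_{t-1}$. There are $\sigma,\theta,K>0$ such that, for all $t$ and $k\ge1$,
$$\mathbb E[\mathbf e_t|\mathcal F_t]=0,\qquad \mathbb E[\mathbf e_t\mathbf e_t^\top|\mathcal F_t]=\sigma^2\mathbf I,\qquad \mathbb E[\|\mathbf e_t\|^k|\mathcal F_t]^{1/k}\le K\sigma k^\theta .$$

Define the drift-to-noise ratio $\gamma$ and the quantity $\mathcal B$, which has the order of (3), by
$$\gamma:=\frac{2\psi}{\eta^2L\sigma^2},\qquad \mathcal B:=\eta\sigma^2\big(\log\kappa+\kappa\gamma^{\frac2{n+1}}+\kappa\gamma\big).$$

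Most proofs use a *normalized form*. Replace $f_t$ by $2(f_t(\lambda\,\cdot)-f_t^*)/(\eta\sigma^2)$ and $\mathbf x_t$ by $\mathbf x_t/\lambda$. Then (1) becomes
$$\mathbf x_{t+1}=\mathbf x_t-h\nabla f_t(\mathbf x_t)+\sqrt{2h}\,\boldsymbol\xi_t,\qquad \boldsymbol\xi_t:=-\mathbf e_t/\sigma,\tag{4}$$
with $h=\eta^2\sigma^2/(2\lambda^2)$. By the choice of $\lambda$, the new smoothness constant $L$ can be given any value. The number $\kappa$ is unchanged, $hL$ equals the original $\eta L$, and regret is measured in units of $\eta\sigma^2/2$. The new costs satisfy $f_t^*=0$ and $\sup|f_t-f_{t-1}|\le\gamma Lh$.

When $L=1$, smoothness gives $\|\nabla f_t\|^2\le2f_t$, so $\sqrt{2f_t}$ is $1$-Lipschitz. For $h\le1$, the descent and PL inequalities give $\mathbb E[r_{t+1}]\le\zeta\,\mathbb E[r_t]+(n+\gamma)h$, where $\zeta:=1-h/\kappa$. Hence
$$\mathbb E[r_t]\le\zeta^tr_0+\kappa(n+\gamma),\tag{5}$$
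which yields (2).

### B. Probabilistic tools

Let $\mathsf H$ denote differential entropy, and let $\mathsf P:=e^{2\mathsf H/n}/(2\pi e)$ be the entropy power. We use two classical facts [19]. For independent $\mathbf X,\mathbf Y$ and any fixed $\mathbf a$,
$$\mathsf P(\mathbf X+\mathbf Y)\ge\mathsf P(\mathbf X)+\mathsf P(\mathbf Y),\qquad \mathsf P(\mathbf X)\le\tfrac1n\mathbb E\|\mathbf X-\mathbf a\|^2.\tag{6}$$

**Lemma II.1** (Coupling). For $S,\delta>0$ there is $h_1=h_1(n,S,\delta,\theta,K)>0$ with the following property. If $h\le h_1$, then any $\{\boldsymbol\xi_t\}$ satisfying Assumption 3 with $\sigma=1$ can be coupled with i.i.d. standard Gaussian vectors $\{\boldsymbol\xi_t'\}$ so that
$$\mathbb E\max_{k\le S/h}\Big\|\sqrt{2h}\sum_{t<k}(\boldsymbol\xi_t-\boldsymbol\xi'_t)\Big\|^2\le\delta .$$

*Proof.* Take any sequence $h\to0$ and any admissible process for each $h$. The conditional covariances are constant and the conditional fourth moments are bounded. By the martingale invariance principle [20, Thm. 7.1.4], the interpolated partial sums converge weakly in $C([0,S];\mathbb R^n)$ to $\sqrt2$ times a Brownian motion. Their suprema have bounded fourth moments by Burkholder's inequality, so the convergence also holds in the 2-Wasserstein distance. Since the processes were arbitrary, the convergence is uniform over them. It also holds for Gaussian errors, and the triangle inequality gives the claim. ∎

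## III. Online Stochastic Gradient Descent

### A. Convergence in expectation

**Theorem III.1** (Upper bound). Let Assumptions 1–3 hold, and set $\zeta=1-\eta\mu$. There is an integer $N\le C\kappa^{(n+3)/2}/(\eta L)$ such that the following bounds hold for (1), for all $t\ge N$.

1. If the errors are i.i.d. Gaussian and $\eta\le1/(4L)$, then
$$\mathbb E[r_t]\le C\Big(\zeta^{t-N}r_0+\mathcal B+\kappa\eta\sigma^2(\eta L)^{\frac2{n+1}}\Big).$$
2. There is $h_0=h_0(n,\kappa,\theta,K)>0$ such that, for general errors and $\eta\le h_0/L$,
$$\mathbb E[r_t]\le C\big(\zeta^{t-N}r_0+\mathcal B\big).$$

### B. Remarks on the bound and the error model

**Remark 1** (Static costs). For $\psi=0$, the steady-state regret is at most $C\eta\sigma^2\log\kappa$, in place of the order $\kappa\eta\sigma^2$ in (2). For Gaussian errors, this holds as soon as $\eta L\le\min\{1/4,\kappa^{-(n+1)/2}\}$.

**Remark 2** (Isotropy). Assumption 3 covers the errors in the least-squares experiment of [1]. It can also be enforced when zero-mean sub-Weibull errors have a known covariance $\boldsymbol\Sigma$, as in feedback optimization with calibrated sensors. One adds independent Gaussian noise with covariance $\lambda_{\max}(\boldsymbol\Sigma)\mathbf I-\boldsymbol\Sigma$.

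**Remark 3** (Origin of the exponent). The following heuristic is not used in the proofs. Take the normalized form with $L=1$. At height $H$, the slope of the cost can be as small as $s\approx\sqrt{H/\kappa}$, which the noise does not feel over distances below $1/s$. A chamber of volume $s^{-n}$, drained by a channel of unit width and length $1/s$, holds the iterate for a time $s^{-(n+1)}$. If $\gamma\ge s^{n+1}$, the cost can change by order one during that time. A chain of chambers can then lift the iterate, as a flight of locks lifts a boat. This works up to $H\approx\kappa\gamma^{2/(n+1)}$.

### C. Proofs

We use the normalized form with $L=1$. The main step bounds the mean cost by a relative Fisher information.

**Lemma III.2.** Let $f$ satisfy Assumption 1 with $L=1$ and $f^*=0$. Let $\rho$ be a positive $C^1$ density with finite second moment. Set $\mathbf v:=\nabla f+\nabla\log\rho$ and $I:=\mathbb E_\rho\|\mathbf v\|^2$. Then $\mathbb E_\rho\|\nabla f\|^2\le I+2n$ and, for every $s\in(0,1]$,
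$$\mathbb E_\rho[f]\le C\big(\log\kappa+\kappa s^2+\kappa s^{1-n}I\big).\tag{7}$$

The first inequality is known; see [14].

*Proof.* We may assume $I<\infty$.

*Step 1: reduction to small gradients.* Let $\Theta=\Theta(f)$ be a bounded Lipschitz function of $f$. Integration by parts gives
$$\mathbb E[\Theta\|\nabla f\|^2]=\mathbb E\big[\Theta\langle\nabla f,\mathbf v\rangle+\Theta'\|\nabla f\|^2+\Theta\Delta f\big],$$
where $\Delta f\le n$ almost everywhere. Taking $\Theta=1$ and using Young's inequality proves the first claim.

Now take $\Theta=4+\min\{f,\kappa\}$. Since $\Theta'\le\Theta/4$ and $\langle\nabla f,\mathbf v\rangle\le\frac14\|\nabla f\|^2+\|\mathbf v\|^2$,
$$\mathbb E[\Theta\|\nabla f\|^2]\le2(\kappa+4)I+2n\,\mathbb E[\Theta].$$
With $\mathcal G:=\{\|\nabla f\|^2\le4n\}$, we also have
$$\mathbb E[\Theta]\le\mathbb E[\Theta1_{\mathcal G}]+\tfrac1{4n}\mathbb E[\Theta\|\nabla f\|^2].$$
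The PL inequality gives $f\le\Theta\,(1+\|\nabla f\|^2)$. Combining the three inequalities,
$$\mathbb E[f]\le C\big(1+\kappa I+\mathbb E[f1_{\mathcal G}]\big).\tag{8}$$

*Step 2: descending chains of cubes.* For $k\in\mathbb Z^n$, let $Q_k$ and $\hat Q_k$ be the closed cubes centered at $k$ with sides $1$ and $3$. Set
$$M_k:=\int_{\hat Q_k}\rho,\qquad I_k:=\int_{\hat Q_k}\|\mathbf v\|^2\rho,$$
so that $\sum_k M_k=3^n$ and $\sum_k I_k=3^nI$.

Let $\bar H:=C_0\log\kappa+\kappa s^2$, where $C_0\ge4n$ is a large constant. Let $\mathcal K$ be the set of $k$ such that $Q_k$ contains a point $\mathbf z_k\in\mathcal G$ with $H_k:=f(\mathbf z_k)\ge \bar H$. For $k\in\mathcal K$, smoothness gives $|f-H_k|\le C$ on $\hat Q_k$. Therefore
$$\mathbb E[f1_{\mathcal G}]\le \bar H+C\sum_{k\in\mathcal K}H_kM_k.\tag{9}$$

Fix $k\in\mathcal K$. The PL inequality gives $H_k\le2n\kappa$, so $\alpha_k:=\sqrt{H_k/\kappa}$ lies in $[s,\sqrt{2n}]$. Let $\mathbf p(\ell)$, $0\le\ell\le\ell_*$, be the unit-speed steepest descent curve from $\mathbf z_k$, stopped when $f=H_k/2$. Along this curve $\|\nabla f\|\ge\alpha_k$. Hence $f(\mathbf p(\ell))\le H_k-\alpha_k\ell$ and $\ell_*\le C\kappa$.

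The shifted curve $\tilde{\mathbf p}:=\mathbf p-\frac12\nabla f(\mathbf p)$ is $2$-Lipschitz. The descent inequality and the Lipschitz property of $\sqrt{2f}$ give, for every $\mathbf z$,
$$f(\mathbf z)\le f(\mathbf p)+\|\mathbf z-\tilde{\mathbf p}\|^2,\qquad \sqrt{2f(\mathbf z)}\ge\tfrac12\sqrt{2f(\mathbf p)}-\|\mathbf z-\tilde{\mathbf p}\|.$$

Join $\mathbf z_k$ to $\tilde{\mathbf p}(0)$ by a segment, whose length is at most $\sqrt n$, and then follow $\tilde{\mathbf p}$. Let $P_k$ be the set of $j$ such that $Q_j$ meets this path, and let $Q_{k'}$ contain its endpoint. For each $j\in P_k$, choose $\ell_j$ such that $\hat Q_j$ lies within distance $C$ of $\tilde{\mathbf p}(\ell_j)$. If $C_0$ is large enough, then
$$\frac{H_k}{16}\le f\le H_k-\alpha_k\ell_j+C\ \text{ on }\hat Q_j,\qquad f\le \frac{H_k}2+C\ \text{ on }\hat Q_{k'}.\tag{10}$$
Moreover, $\|j-k\|\le2\ell_j+C$. At most $C$ indices $j\in P_k$ have $\ell_j$ in a given unit interval, so
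$$\sum_{j\in P_k}e^{-\alpha_k\ell_j/2}\le C/\alpha_k.\tag{11}$$

*Step 3: comparison of masses.* Let $u:=(\rho e^f)^{1/2}$, so that $\|\nabla u\|^2=\frac14e^f\|\mathbf v\|^2\rho$. Let $u_j$ be the mean of $u$ on $\hat Q_j$, and let $D_j:=\|\nabla u\|_{L^2(\hat Q_j)}$. If $Q_i$ and $Q_j$ touch, the Poincaré inequality on a cube gives $|u_i-u_j|\le C(D_i+D_j)$. The set $P_k$ contains a chain of distinct touching cubes from $k$ to $k'$. Thus
$$u_k\le u_{k'}+C\sum_{j\in P_k}D_j.$$

By (10), $D_j^2\le Ce^{H_k-\alpha_k\ell_j}I_j$ and $u_{k'}^2\le Ce^{H_k/2}M_{k'}$. The Poincaré inequality also gives $M_k\le Ce^{-H_k}(u_k^2+D_k^2)$. Using the Cauchy–Schwarz inequality and (11), we obtain
$$M_k\le Ce^{-H_k/2}M_{k'}+\frac C{\alpha_k}\sum_{j\in P_k}e^{-\alpha_k\|j-k\|/4}I_j.\tag{12}$$

*Step 4: summation.* Multiply (12) by $H_k$ and sum over $\mathcal K$. At most $C\kappa^n$ indices $k$ share the same $k'$, and $H_ke^{-H_k/2}\le Ce^{-\bar H/4}\le C\kappa^{-n}$. The first terms therefore sum to at most $C$.

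For the second terms, note that $H_k/\alpha_k=\kappa\alpha_k$. If $j\in P_k$, then (10) shows that $\alpha_k\asymp\beta_j:=\sqrt{f(j)/\kappa}$. In particular, $cs\le\beta_j\le C$. The total coefficient of $I_j$ is thus at most
$$C\kappa\beta_j\sum_{k\in\mathbb Z^n}e^{-c\beta_j\|j-k\|}\le C\kappa\beta_j^{1-n}\le C\kappa s^{1-n}.$$
Together with (8) and (9), this proves (7). ∎

**Lemma III.3** (One window). Consider (4) with i.i.d. Gaussian errors, $h\le1/4$, and $\gamma+h\le1$. Let $S:=C_1\kappa^{(n+3)/2}$ with $C_1$ a large constant, and let $N:=\lceil S/h\rceil$. Then
$$\mathbb E[r_N]\le C\big(\log\kappa+\kappa(\gamma+h)^{\frac2{n+1}}+r_0/\kappa\big).\tag{13}$$

*Proof.* Interpolate step $t$ by $\mathbf X_\tau:=\mathbf x_t-\tau\nabla f_t(\mathbf x_t)+\sqrt2\,\mathbf B_\tau$ for $\tau\in[0,h]$, where $\mathbf B$ is an independent Brownian motion. Its density $\rho_\tau$ solves [13]
$$\partial_\tau\rho_\tau=\Delta\rho_\tau+\operatorname{div}\big(\rho_\tau\,\mathbb E[\nabla f_t(\mathbf x_t)\mid\mathbf X_\tau=\cdot\,]\big).$$
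Define the free energy $\Phi:=\mathbb E[f_t(\mathbf X_\tau)]-\mathsf H(\mathbf X_\tau)$. With $\mathbf v$ and $I$ as in Lemma III.2,
$$\frac{d\Phi}{d\tau}=-I+\mathbb E\langle\mathbf v(\mathbf X_\tau),\nabla f_t(\mathbf X_\tau)-\nabla f_t(\mathbf x_t)\rangle\le-\tfrac34I+\mathbb E\|\mathbf X_\tau-\mathbf x_t\|^2 .$$
Smoothness and the first claim of Lemma III.2 give
$$(1-h)\big(\mathbb E\|\mathbf X_\tau-\mathbf x_t\|^2\big)^{1/2}\le h\sqrt{I+2n}+\sqrt{2nh}.$$
Since $h\le1/4$, it follows that
$$d\Phi/d\tau\le-I/2+9nh.\tag{14}$$

Next we bound the entropy from below. The map $\mathbf x\mapsto\mathbf x-\tau\nabla f_t(\mathbf x)$ is injective, with Jacobian determinant at least $(1-\tau)^n$. By (6), $\mathsf P(\mathbf X_\tau)\ge(1-\tau)^2\mathsf P(\mathbf x_t)+2\tau$, where $\mathsf P(\mathbf x_0)=0$. Hence
$$1-\mathsf P(\mathbf X_\tau)\le(1-\tau)^2(1-\mathsf P(\mathbf x_t)).$$
From step $t_1:=\lceil1/h\rceil$ on, we therefore have $\mathsf P\ge1/2$. Then $\mathsf H\ge0$, and $\Phi\le\mathbb E[f_t(\mathbf X_\tau)]$.

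Apply (7) with $s:=\max\{(\gamma+h)^{1/(n+1)},\kappa^{-1/2}\}$. For $t\ge t_1$, this gives $I/2\ge\lambda(\Phi-A)$, where
$$A:=C(\log\kappa+\kappa s^2),\qquad \lambda:=cs^{n-1}/\kappa\le1.$$
Replacing $f_t$ by $f_{t+1}$ increases $\Phi$ by at most $\gamma h$. With $\Phi_t:=\mathbb E[r_t]-\mathsf H(\mathbf x_t)$, inequality (14) yields
$$\Phi_{t+1}-A\le e^{-\lambda h}(\Phi_t-A)+h(9nh+\gamma),\qquad t\ge t_1 .$$
By (5), $\Phi_{t_1}\le r_0+(n+1)\kappa$. Since $\lambda\ge c\kappa^{-(n+1)/2}$, we have $\lambda h(N-t_1)\ge\kappa$ for large $C_1$. Also, $(\gamma+h)/\lambda\le C\kappa s^2$. Therefore
$$\Phi_N\le C(\log\kappa+\kappa s^2+r_0/\kappa).$$

Finally, (4), (5), and $\|\nabla f_t\|^2\le2f_t$ give $\mathbb E\|\mathbf x_N-\mathbf x_0\|^2\le CS^2(\kappa+r_0)$. By (6), $\mathsf H(\mathbf x_N)\le C(\log\kappa+r_0/\kappa)$. Adding this to the bound on $\Phi_N$ proves (13). ∎

*Proof of Theorem III.1.* If $\gamma\ge1/2$, both claims follow from (5). Let $\gamma<1/2$. For Gaussian errors, apply (13) to the last $N$ steps, conditionally on $\mathcal F_{t-N}$, and bound $\mathbb E[r_{t-N}]$ by (5). This proves 1).

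For 2), apply Lemma II.1 with horizon $S+1$ and $\delta=e^{-2(S+1)}$. Set $h_0:=\min\{h_1,1/4,\kappa^{-(n+1)/2}\}$. Let $\mathbf x'_t$ be the iterates driven by the coupled Gaussian errors, from the same initial point. Grönwall's inequality gives $\mathbb E\|\mathbf x_N-\mathbf x_N'\|^2\le1$. Since
$$f_N(\mathbf x_N)\le2f_N(\mathbf x'_N)+\|\mathbf x_N-\mathbf x'_N\|^2,$$
the bound (13) holds for general errors. Assumption 3 is preserved by conditioning on $\mathcal F_{t-N}$, so we conclude as before, using $\kappa h^{2/(n+1)}\le1$. ∎

## IV. A Matching Lower Bound

### A. Worst-case regret and optimal step-size

Fix any error process satisfying Assumption 3. Let $\mathcal R(\eta,\psi)$ be the supremum of $\limsup_t\mathbb E[r_t]$ over all initial points and all costs satisfying Assumptions 1 and 2. Let $\mathcal R^{\rm ex}(\eta,\psi)$ be the same quantity for exact gradients.

**Theorem IV.1** (Sharp regret). There is $h_0=h_0(n,\kappa,\theta,K)>0$ such that, for all $\eta\le h_0/L$ and all $\psi\ge0$,
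$$\mathcal R(\eta,\psi)\asymp\eta\sigma^2\big(\log\kappa+\kappa\gamma^{\frac2{n+1}}+\kappa\gamma\big).$$

Since $\mathcal R^{\rm ex}(\eta,\psi)\le\psi/(\eta\mu)$, the theorem immediately answers the question of Section I.

**Corollary IV.2** (Non-additivity). If $\eta\le h_0/L$ and $\gamma=(\log\kappa)/\kappa$, then
$$\mathcal R(\eta,\psi)\ge c\Big(\frac{\kappa}{\log\kappa}\Big)^{\frac{n-1}{n+1}}\big(\mathcal R(\eta,0)+\mathcal R^{\rm ex}(\eta,\psi)\big).$$

**Corollary IV.3** (Optimal tuning). Fix $n,L,\mu,\sigma,\theta,K$. For all sufficiently small $\psi>0$,
$$\inf_{\eta>0}\mathcal R(\eta,\psi)\asymp\sigma\sqrt{\frac\psi L}\times\begin{cases}\kappa^{1/2}\log^{1/2}\kappa,&n=1,\\ \kappa^{3/4}\log^{1/4}\kappa,&n=2,\\ \kappa,&n\ge3.\end{cases}$$
For $n\ge3$, this order is attained by the step-size $\eta_0:=\sqrt{\psi/(L\sigma^2)}$ suggested by (2). For $n\le2$, it is attained by the larger step-size $(\kappa/\log\kappa)^{(n+1)/4}\eta_0$.

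### B. Proofs

For a cost $f(\mathbf x,\tau)$ that depends on a continuous time $\tau$, define
$$\mathcal L:=\partial_\tau+\Delta-\langle\nabla f,\nabla\,\cdot\,\rangle.$$

**Lemma IV.4** (Test functions). Suppose that $\|\nabla f\|\le C'(1+\|\mathbf x\|)$ and $\langle\nabla f,\mathbf x\rangle\ge c'\|\mathbf x\|^2-C'$ for some $c',C'>0$. Let $\phi(\mathbf x,\tau)$ be smooth. Suppose that $\phi$ and its derivatives up to order three grow at most polynomially in $\mathbf x$, uniformly in $\tau$. Run (4) from $\mathbf x_0=0$ with $f_t=f(\cdot,th)$. Then, for small $h$,
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}\mathbb E[\mathcal L\phi(\mathbf x_t,th)]\Big|\le C''\sqrt h.$$
The constant $C''$ and the threshold on $h$ depend only on $f,\phi,\theta,K$.

*Proof.* By Taylor's formula and Assumption 3,
$$\mathbb E[\phi(\mathbf x_{t+1},(t+1)h)|\mathcal F_t]-\phi(\mathbf x_t,th)=h\mathcal L\phi(\mathbf x_t,th)+h^{3/2}\mathcal E_t,$$
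where $|\mathcal E_t|$ is bounded by a polynomial in $\|\mathbf x_t\|$. First apply this expansion to $\phi_k:=(1+\|\mathbf x\|^2)^k$. In that case $\mathcal E_t=O(\phi_k(\mathbf x_t))$, and $\mathcal L\phi_k\le-c_k\phi_k+C_k$ for some $c_k,C_k>0$. Each moment of $\mathbf x_t$ is therefore bounded, uniformly in $t$ and small $h$. Now take expectations in the expansion for $\phi$, sum over $t<T$, and divide by $Th$. ∎

*Proof of Theorem IV.1.* The upper bound is Theorem III.1. We bound $\mathcal R$ from below by each of the three terms.

**1) The drift term.** Here we use the original variables. Let $\psi>0$, $D^2:=\psi/(4\eta\mu^2)$, and
$$f_t(\mathbf x):=\mu\|\mathbf x\|^2+\mu D^2a_t\sin(x_1/D).$$
The coefficient $a_t$ moves linearly back and forth between $-1$ and $1$, taking $T:=\lceil1/(\eta\mu)\rceil\le2/(\eta\mu)$ steps each way. The Hessians lie between $\mu\mathbf I$ and $3\mu\mathbf I$, and Assumption 2 holds. The minimizers for $a_t=\pm1$ are at least $2D/3$ apart.

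Suppose that $\mathbb E[r_t]\le\delta^2\mu D^2/2$ for all large $t$. Then $\mathbb E\|\mathbf x_t-\mathbf x_t^*\|\le\delta D$, where $\mathbf x_t^*$ minimizes $f_t$. Consequently, $\|\mathbb E[\mathbf x_{t+1}-\mathbf x_t]\|\le3\eta\mu\delta D$. Over one sweep, this gives $2D/3\le2\delta D+6\delta D$, so $\delta\ge1/12$. Hence $\mathcal R\ge c\psi/(\eta\mu)$, which has order $\eta\sigma^2\kappa\gamma$.

**2) The noise term.** For every $\eta>0$, the static cost $\frac L2\|\mathbf x\|^2$ gives
$$\mathcal R\ge n\eta\sigma^2/4.\tag{15}$$
We may thus assume that $\kappa$ is large. Use the normalized form with $L=1$, and write $\mathbf x=(x,\mathbf y)\in\mathbb R\times\mathbb R^{n-1}$. Set $\delta:=\kappa^{-1/4}$, $H:=\frac18\log\kappa$, and $f:=U(x)+\frac12\|\mathbf y\|^2$, where
$$U(x):=H\big(1-e^{-x^2/(4H)}\big)+\delta\big(\sqrt{1+x^2}-1\big)+\tfrac12\delta^2x^2 .$$
Then $|U''|\le1$. For $|x|\le1$, we have $|U'|\ge|x|/4$ and $U\le x^2/2$. For $|x|\ge1$, we have $|U'|\ge\frac\delta2(1+\delta|x|)$ and $U\le H(1+\delta|x|)^2$. Since $\delta^2/(8H)\ge1/\kappa$, Assumption 1 holds.

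The set $\{U\le H/2\}$ has length at most $4\sqrt H$, whereas $\int e^{-U}\ge2\delta^{-1}e^{-H-2}=2e^{-2}\kappa^{1/8}$. The mean $\bar U$ of $U$ under the density proportional to $e^{-U}$ is therefore at least $H/4$. Define $\phi(x)$ by
$$\phi'(x)=e^{U(x)}\int_{-\infty}^x(U-\bar U)e^{-U}.$$
This function and its derivatives grow polynomially, and $\mathcal L\phi=U-\bar U$. By Lemma IV.4, the normalized steady-state regret is at least $H/8$ for small $h$.

**3) The interaction term.** The preceding bounds cover this term unless
$$n\ge2,\qquad\gamma\le1,\qquad\kappa\gamma^{\frac2{n+1}}\ge C_2\log\kappa,\tag{16}$$
where $C_2$ is a large constant. Assume (16). We use the normalized form, with $m:=n-1$ and $\mathbf x=(x,\mathbf y)\in\mathbb R\times\mathbb R^m$. Primes denote derivatives in $x$.

The construction has two parameters, $q_0\in(0,1/2]$ and a positive multiple $R$ of $2\pi$. No constant depends on them. It also uses constants $J,M,\nu\ge1$ and $\epsilon\le1$, which are fixed in that order. In the estimates used to fix one of these, $C$ depends only on $n$ and those already fixed.

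*Step 1: the cost.* Fix a smooth $1$-periodic function $g$ with values in $[0,1]$. We require $g=1$ on $[-\frac18,\frac18]$, $g=0$ on $[\frac38,\frac58]$, and $g''\ge0$ wherever $g\le\frac14$. For an integer $J\ge2$, set
$$\tilde q(x):=q_0+(1-q_0)\,g\Big(\frac{Jx}{2\pi}\Big).$$
Let $q:=\tilde q$ on $\Omega:=[-2\pi,R]$, and $q:=1$ elsewhere. Then $q$ is smooth, its derivatives are bounded independently of $q_0$ and $R$, and $q''\ge-Cq$. The regions $q=1$ and $q=q_0$ are the chambers and channels of Remark 3.

Set $\omega:=q_0^{2m}$ and $\chi:=\omega q^{-2m}\in[\omega,1]$. Let $\bar\chi\in[\frac14,1]$ be the mean of $\chi$ on $\Omega$. Define
$$p(x,\tau):=1+\tfrac12\cos(x-\omega\tau/\bar\chi),\qquad\Lambda(\tau):=\frac1{2\pi}\int_0^{2\pi}\tilde q^{2m}\Big(\frac1p-1\Big)dx.$$

We need a simple averaging fact. If $0\le F\le1$ has period $2\pi/J$ and mean $\bar F$, then $F-\bar F$ has a primitive bounded by $2\pi/J$. Integration by parts gives
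$$\int(F-\bar F)\,G\,dx=O(1/J)\tag{17}$$
on intervals of length at most $2\pi$, both for $G=1/p-1$ and for $G=\sin(x-\omega\tau/\bar\chi)$. The implied constant is absolute. For the sine, the integral over a full period vanishes, so (17) holds on all intervals.

The mean of $1/p$ is $2/\sqrt3$, and the mean of $\tilde q^{2m}$ is at least $1/4$. By (17), $\Lambda\ge1/30$ when $J$ is large.

Let $\beta$ be a smooth cutoff that equals $1$ on $\Omega$ and $0$ at distance at least $1$ from $\Omega$, with a fixed profile in between. Define
$$a(x,\tau):=\frac{\beta(x)}m\Big(-\log p(x,\tau)+\int_0^x\big[\Lambda-\tilde q^{2m}(1/p-1)\big]\Big).$$
The expression in parentheses is $2\pi$-periodic in $x$. Thus $a$ and its first three $x$-derivatives are bounded by $C$, and $|\partial_\tau a|+|\partial_\tau a'|\le C\omega$.

The width of the valley is $w:=\epsilon q^2e^{a}$. With $A:=m+4$, the cost is
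$$f:=V(x)+W+\frac\nu2\|\mathbf y\|^2,\qquad V:=\frac M2x_-^2+\frac{x_+^2}{120R},\qquad W:=A\log\Big(1+\frac{\|\mathbf y\|^2}{w^2}\Big).$$
At every time, its unique minimizer is the origin and its minimum is $0$.

Write $b:=w'/w=2q'/q+a'$, $\varrho:=\|\mathbf y\|^2/w^2$, and $z:=\varrho/(1+\varrho)$. Then
$$\langle\mathbf y,\nabla_{\mathbf y}W\rangle=2Az,\qquad W'=-2Abz,\qquad\partial_\tau W=-2Az\,\partial_\tau a.\tag{18}$$
We have $|b|\le C/q$, and $|V'|\le8M$ on the support of $b$. Since $q''\ge-Cq$, we also have $-b'\le b^2+C$.

*Step 2: a test function along the valley.* Let $\beta_+:=1$ for $x\le R$, and $\beta_+:=\beta$ for $x\ge R$. Define
$$\phi_0(x,\tau):=\frac{\bar\chi}2\sin(R-\omega\tau/\bar\chi)+\int_R^x\chi\,p\,\beta_+,$$
$$\mathcal L_0\phi_0:=\partial_\tau\phi_0+\phi_0''+(mb-V')\phi_0'.$$
On $\Omega$, (17) gives $\partial_\tau\phi_0=\omega(1-p)+O(\omega/J)$. Also on $\Omega$, the identity $\chi'/\chi=-2mq'/q$ and the definition of $a$ give
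$$\phi_0''+mb\,\phi_0'=\chi p\,\big((\log p)'+ma'\big)=\chi p\Lambda-\omega(1-p).$$
There $V'\le1/60$, $p\ge1/2$, and $\chi\ge\omega$. We can therefore fix $J$ so that
$$\mathcal L_0\phi_0=\chi p(\Lambda-V')+O(\omega/J)\ge\chi/200\quad\text{on }\Omega.$$

Outside $\Omega$ we have $\chi=\omega$, and every term of $\mathcal L_0\phi_0$ other than $-V'\phi_0'$ is at most $C\omega$ in absolute value. For $x<-2\pi$, we have $-V'\phi_0'\ge M\omega$; fix $M$ so large that $\mathcal L_0\phi_0\ge\omega$ there. For $x>R$, we have $|V'\phi_0'|\le C\omega$, because $\phi_0'$ vanishes beyond $R+1$. Hence, everywhere,
$$\mathcal L_0\phi_0\ge\chi/200-C\omega1_{\{x>R\}}.\tag{19}$$

*Step 3: the transverse directions.* Set $j:=m+2$ and
$$\Psi:=\omega\epsilon^m\|\mathbf y\|^4w^{-j},\qquad\tilde\chi:=\omega\epsilon^mw^{-m}=\chi e^{-ma}\asymp\chi.$$
A direct computation using (18) gives
$$\mathcal L\Psi=\tilde\chi\varrho\,\big(4j-8Az+\|\mathbf y\|^2\Gamma\big),$$
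$$\Gamma:=j\big[(j-2Az)b^2-b'+bV'-\partial_\tau a\big]-4\nu .$$
Since $-b'+bV'\le2b^2+C$ and $j+2=A$, we can fix $\nu$ so that $\Gamma\le jA(1-2z)b^2$.

If $\varrho\ge1$, then $z\ge1/2$, so $\Gamma\le0$ and $4j-8Az\le-8$. If $\varrho\le1$, then $\|\mathbf y\|^2\Gamma\le Cw^2b^2\le C$. In both cases,
$$\mathcal L\Psi\le\tilde\chi\,(C-8\varrho).\tag{20}$$

Next let $d:=b\phi_0'/2$. By (18), the term $-W'\phi_0'=2Abz\phi_0'$ cancels the term $-2d\langle\mathbf y,\nabla_{\mathbf y}W\rangle$. We obtain
$$\mathcal L\big(\phi_0+d\|\mathbf y\|^2\big)=\mathcal L_0\phi_0+\|\mathbf y\|^2\big[\partial_\tau d+d''-(V'-2Abz)d'-2\nu d\big].$$
We have $|\partial_\tau d|\le C\chi/q$ and $|\partial_x^id|\le C\chi q^{-1-i}$ for $i\le2$. The last term above is thus at most $C\chi q^{-3}\|\mathbf y\|^2\le C\epsilon^2\chi\varrho$ in absolute value.

For $\phi:=\phi_0+d\|\mathbf y\|^2-\epsilon\Psi$, inequalities (19) and (20) now give
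$$\mathcal L\phi\ge\chi\Big(\frac1{200}-C\epsilon\Big)+\chi\varrho\,(c\epsilon-C\epsilon^2)-C\omega1_{\{x>R\}}.$$
Fix $\epsilon$ small enough that
$$\mathcal L\phi\ge\omega\Big(\frac1{400}-C1_{\{x>R\}}\Big).$$
Lemma IV.4 applies, because $\nabla W$ is bounded and $\phi$ is periodic in $\tau$ with polynomial growth. For small $h$, the long-run expected fraction of iterates in $\{x>R\}$ is therefore at least $c$. Since $f\ge R/120$ on that set,
$$\limsup_{t\to\infty}\mathbb E[r_t]\ge cR.\tag{21}$$

*Step 4: admissibility.* The Hessian of $W$ has norm at most $C(w^{-2}+b^2+|b'|)$. Hence $f$ is $L$-smooth with $L:=Cq_0^{-4}$.

For the PL inequality, we use
$$\|\nabla_{\mathbf y}f\|=\frac{2A\|\mathbf y\|}{w^2+\|\mathbf y\|^2}+\nu\|\mathbf y\|$$
and distinguish two cases.

- If $\varrho\le1$, then $W\le A\varrho\le C\|\nabla_{\mathbf y}f\|^2$. Also $|W'|\le|b|w\|\nabla_{\mathbf y}f\|\le C\|\nabla_{\mathbf y}f\|$, so $|V'|\le C\|\nabla f\|$.
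- If $\varrho\ge1$, then $\|\nabla_{\mathbf y}f\|\ge\|\mathbf y\|^{-1}+\|\mathbf y\|\ge2$, so $W\le C\log(1/q_0)\|\nabla f\|^2$. Either $b=0$ and $V'=f'$, or $|V'|\le8M$. Again $|V'|\le C\|\nabla f\|$.

Finally, $V\le30R\,V'^2$ and $\frac\nu2\|\mathbf y\|^2\le\|\nabla f\|^2$. It follows that $f\le C(R+\log(1/q_0))\|\nabla f\|^2$. By (18), we also have $|\partial_\tau f|\le C\omega$, while the allowed variation per unit time is $\gamma L$. Since $\omega/L\asymp q_0^{2(n+1)}$, the costs $f(\cdot,th)$ are admissible provided that
$$C_3\,q_0^{-4}\big(R+\log(1/q_0)\big)\le\kappa,\qquad C_3\,q_0^{2(n+1)}\le\gamma,\tag{22}$$
for a suitable constant $C_3\ge1$.

Let $q_0$ be the largest number in $\{\frac12,\frac14,\dots\}$ satisfying the second condition. Then $q_0^4\asymp\gamma^{2/(n+1)}$. Let $R$ be the largest multiple of $2\pi$ not exceeding $\kappa q_0^4/(2C_3)$. If $C_2$ in (16) is large enough, then
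$$R\asymp\kappa\gamma^{\frac2{n+1}},\qquad\log(1/q_0)\le\log\kappa\le R.$$
Thus (22) holds, and (21) is the required bound.

For each $\kappa$, only finitely many pairs $(q_0,R)$ occur. The threshold on $h$ can therefore be chosen independently of $\gamma$. ∎

*Proof of Corollary IV.3.* Eliminating $\eta$ in favor of $\gamma$ gives
$$\mathcal B=\sigma\sqrt{2\psi/L}\,\big(\gamma^{-1/2}\log\kappa+\kappa\gamma^{\frac{3-n}{2(n+1)}}+\kappa\gamma^{1/2}\big).$$
For $n\ge3$, the last two terms in parentheses sum to at least $\kappa$, and $\gamma=1$ attains this order. For $n\le2$, the first term decreases in $\gamma$ and the second increases. They balance at $\gamma=((\log\kappa)/\kappa)^{(n+1)/2}$, where the third term is no larger. This gives the stated values and step-sizes.

These step-sizes are below $h_0/L$ when $\psi$ is small. By (15), every $\eta>h_0/L$ has $\mathcal R\ge h_0\sigma^2/(4L)$, which exceeds the stated values when $\psi$ is small. ∎

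## V. Conclusions

We determined the worst-case steady-state regret of small-step OGD on time-varying PL costs with isotropic sub-Weibull errors. Noise alone costs only a logarithm of the condition number. In dimension two and higher, a slow deformation of the cost can use the same noise to carry the iterates uphill, even when the minimizer is fixed. This interaction also determines the optimal step-size.

The results concern the expected regret of the recursion (1), and their constants depend on the dimension. The step-size threshold is explicit only in the Gaussian upper bound. We have not obtained high-probability or proximal versions of (3).
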